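# Nash equilibrium seeking with nearly linear communication in diagonally dominant games with scalar actions or affine best responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many bits $N$ agents must exchange to compute a Nash equilibrium (NE) when each knows only its own cost and constraints. We assume the diagonal dominance condition of Nguyen, Bianchi, Dörfler, Nguyen and Nedić, which may hold with equality, and a known bound $R$ on the size of some NE. For scalar actions, we give a randomized protocol that brings every agent within $\varepsilon$ of its best response using $O(N\log^7(NR/\varepsilon))$ broadcast bits in total. The costs may be nonlinear, and the couplings dense, asymmetric and private. For actions of dimension at most $d$ and affine best responses, $O(nd^2\log^4(nR/\varepsilon))$ bits suffice, where $n$ is the total dimension. For bounded $d$, both bounds are optimal up to logarithmic factors, and they hold per link on every strongly connected digraph. The protocols are sequential, and local computation is not counted.

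## I. Introduction

Distributed NE seeking arises wherever self-interested agents share a resource, as in power control, pricing or network markets. No agent knows the whole game, so the equilibrium must be found through communication.

In the partial-decision information scenario, the usual approach is for each agent to estimate all $n$ decision variables and send this estimate to its neighbors at every iteration [2], [3]. Quantized and compressed variants shorten the messages [4], [5]. The traffic still grows with the number of iterations, which depends on the conditioning of the game and of the network.

Nguyen et al. [1] replaced the customary monotonicity assumption by a diagonal dominance condition that each agent can verify alone. They proved convergence over row-stochastic digraphs with network-independent step-sizes, and left the rate open. This raises a more basic question: how much communication does their condition require, over all algorithms?

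Consider scalar actions, and let $\tilde O$ hide logarithms. The best-response map is nonexpansive in the maximum norm. Anchored iterations therefore need $O(R/\varepsilon)$ evaluations of this map [6], and the method of Chen, Li and Yannakakis needs $\tilde O(N)$ [7], [8]. Every evaluation involves all agents, giving $\tilde O(N\min\{R/\varepsilon,N\})$ bits. To our knowledge, this is the best previous bound for the class. At high accuracy it is as expensive as publishing every coefficient of a quadratic game.

Better bounds are known for symmetric Laplacian systems, through spectral sparsification [9]. The directed counterpart of that technique [10] uses column sums of the coupling matrix, whereas an agent knows only its row. Without structure, solving a distributed linear system exactly takes quadratically many bits [11].

**Contributions.** We show that dominance makes finding an equilibrium almost as cheap as announcing it, in two settings.

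- For every game with scalar actions that satisfies the condition of [1], $\tilde O(N)$ bits suffice (Theorem 2). Even the dominance constants, of which there may be order $N^2$, need not be shared.
- For vector actions of dimension at most $d$ and affine best responses, $\tilde O(nd^2)$ bits suffice (Theorem 1 and Corollary 1).

Neither bound involves a condition number or the network, and $\Omega(n\log(R/\varepsilon))$ bits are necessary (Proposition 1). The protocols are randomized and sequential, and we place no limit on local computation.

There are two main ideas. First, whatever the current uncertainty, some publicly identifiable agent has an equation that can be compressed to a few numbers (Lemma 3). Second, every scalar best response has piecewise linear envelopes tight enough to shrink a box around the solution by a constant factor (Lemma 5).

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For a block vector, $\|x\|_v=\max_i\|x_i\|$, and $\mathcal R_i$ is the matrix that selects block $i$. We set $t_+=\max\{t,0\}$, $t_-=(-t)_+$ and $\operatorname{clip}(t)=\min\{1,t_+\}$. Scalar functions act entrywise on vectors.

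We recall two probabilistic facts.

**Lemma 1.**

(i) [12] A nonnegative random variable with a log-concave density has mean at least its standard deviation.

(ii) [13, Theorem 3.5] If $X_1,\dots,X_K$ are independent, zero-mean random vectors with $\|X_k\|\le b$, then $\Pr(\|\frac1K\sum_kX_k\|\ge t)\le2e^{-Kt^2/(2b^2)}$.

## II. Problem Formulation

### A. The Game

Each agent $i\in\{1,\dots,N\}$, $N\ge2$, chooses $x_i\in\Omega_i\subseteq\mathbb R^{n_i}$ to minimize $J_i(x_i,x_{-i})$. Let $n=\sum_in_i$ and $d=\max_in_i$.

**Assumption 1 (Convexity).** Each $\Omega_i$ is nonempty, closed and convex. For every $x_{-i}$, the function $J_i(\cdot,x_{-i})$ is differentiable and $\mu_i$-strongly convex, with $\mu_i>0$. There is an NE $x^*$ with $\|x^*\|_v\le R$.

Let $T_i(x)$ be the best response of agent $i$ to $x_{-i}$, and let $T=\operatorname{col}(T_i)$. The equilibria are the fixed points of $T$.

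**Definition 1.** A point $x$ is an *$\varepsilon$-solution* if $\|x-T(x)\|_v\le\varepsilon$.

### B. The Communication

The dimensions, the radius $R$, the accuracy $\varepsilon\in(0,R]$ and the failure probability $\delta\in(0,1/2]$ are public. Only agent $i$ knows $J_i$ and $\Omega_i$.

We use the standard broadcast model. In each turn, the past messages determine a speaker. It broadcasts a bit string that depends on those messages, its own data and its own random choices. The output is a function of the messages, and the *cost* is the worst-case total number of bits. A quantity is *public* if the messages and public parameters determine it.

**Remark 1.** On a strongly connected digraph, let each agent forward every message once, tagged with its turn number. Every link then carries each message once. Our bounds on the cost are thus also bounds on the total traffic per link.

### C. Diagonal Dominance

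**Assumption 2 (Block-diagonal dominance [1]).** For $j\ne i$, the map $\nabla_{x_i}J_i$ is $\ell_{ij}$-Lipschitz in $x_j$ on $\mathbb R^n$, and $\sum_{j\ne i}\ell_{ij}\le\mu_i$.

Both assumptions hold throughout. Put $\theta=\varepsilon/(4R)$. In the proofs of the upper bounds we rescale so that $R=1$. The following discounting argument is standard; see, e.g., [7].

**Lemma 2.** Let $S=(1-\theta)T$, $p_{ii}=0$ and $p_{ij}=(1-\theta)\ell_{ij}/\mu_i$ for $j\neq i$. Then
$$\|S_i(x)-S_i(y)\|\le\sum_jp_{ij}\|x_j-y_j\|,\qquad\sum_jp_{ij}\le1-\theta.\tag{1}$$
The unique fixed point $x^\theta$ of $S$ satisfies $\|x^\theta\|_v\le2$. Every $x$ with $\|x-x^\theta\|_v\le\theta$ is an $\varepsilon$-solution.

*Proof.* Let $a=T_i(x)$ and $b=T_i(y)$. Their optimality conditions and strong convexity give
$$\mu_i\|a-b\|^2\le\langle\nabla_{x_i}J_i(b,y_{-i})-\nabla_{x_i}J_i(b,x_{-i}),\,a-b\rangle .$$
This proves (1) and shows that $T$ is nonexpansive in $\|\cdot\|_v$.

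Next, $\|x^\theta-x^*\|_v\le(1-\theta)\|x^\theta-x^*\|_v+\theta$. Hence both $x^\theta$ and $T(x^\theta)$ lie within distance $1$ of $x^*$ and have norm at most $2$. The residual at $x^\theta$ is $\theta\|T(x^\theta)\|_v\le2\theta$. Since the residual is $2$-Lipschitz, it is at most $4\theta=\varepsilon$ at $x$. ∎

If $x$ is an $\varepsilon$-solution, then so is $T(x)$, by nonexpansiveness. The agents thus obtain a feasible $\varepsilon$-solution without further communication.

## III. Distributed Nash Equilibrium Seeking: Affine Best Responses

We first solve a linear system
$$y_i=\sum_jB_{ij}y_j+b_i,\qquad\sum_j\|B_{ij}\|\le1-\theta,\tag{2}$$
in which only agent $i$ knows $(B_{ij})_j$ and $b_i$. The blocks $B_{ii}$ may be nonzero. We assume that the solution $y^*$ lies in $\mathbb B=\{y:\|y\|_v\le1\}$, and seek it to accuracy $\tau\in(0,1]$. Set
$$\kappa=d+4\ln(10N),\quad z_0=\tau\sqrt{\frac{\delta}{12N}},\quad g_0=\frac{\theta z_0}{3\sqrt\kappa},\quad\bar k=n\Big\lceil2\log_2\frac{400}{g_0^2\delta}\Big\rceil .$$

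The agents maintain a public estimate $c$ and a public matrix $A\succ0$ that measures their confidence in it. The choice of speaker and the encoding are specified in Lemmas 3 and 4.

> **Algorithm 1: Linear systems with private rows**
>
> Start from $A=I$ and $c=0$. Repeat at most $\bar k$ times:
>
> 1. Let $Z_j=A^{-1/2}\mathcal R_j^\top$ and $z=\max_j\|Z_j\|$. If $z\le z_0$, stop.
> 2. Select $(i,w,V)$ as in Lemma 3, by a fixed public rule.
> 3. Agent $i$ computes
> $$a=\mathcal R_i^\top w-\sum_j\mathcal R_j^\top B_{ij}^\top w,\quad g=A^{-1/2}a,\quad u=\frac{2g}{\|g\|},\quad r=\frac{2(w^\top b_i-a^\top c)}{\|g\|}.$$
> It broadcasts two independent encodings $\hat u,\hat u'$ of $u$, and a number $\hat r$ with $|\hat r-r|\le1/\bar k$.
> 4. With $f(y)=A^{1/2}(y-c)$, all agents form
> $$q(y)=\|f(y)\|^2+\big(\hat u^\top f(y)-\hat r\big)\big(\hat u'^\top f(y)-\hat r\big).$$
> They replace $(A,c)$ by $A'=\frac12\nabla^2q$ and $c'=\arg\min_{\mathbb B}q$.
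>
> Output $c$.

**Remark 2.** The encoding uses Maurey's sampling method [14]. Multiplying two independent estimates to remove the bias of a square is known as double sampling in reinforcement learning [15]. The proof of Lemma 3 splits space according to the largest block, like the pyramids of [7]. It then uses a principle familiar from discrepancy theory [16]: a convex set of large Gaussian measure has few thin directions.

**Theorem 1.** With probability at least $1-\delta$, the output of Algorithm 1 satisfies $\|c-y^*\|_v\le\tau$. The algorithm takes $O(n\Lambda)$ turns and costs $O(nd^2\Lambda^4)$ bits, where $\Lambda=\log\frac{n}{\theta\tau\delta}$.

*Proof.* The vector $g$ is a sum of terms that may nearly cancel, so sampling these terms directly could produce an error much larger than $\|g\|$. The first lemma finds an agent for which the cancellation is confined to a small public subspace.

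**Lemma 3.** Let $Z_j\in\mathbb R^{n\times n_j}$ have full column rank, and let $z=\max_j\|Z_j\|$. There exist an index $i$, a unit vector $w\in\mathbb R^{n_i}$ and a subspace $V\supseteq\operatorname{range}Z_i$ with $\dim V\le\kappa$ such that
$$\theta z+\sum_j\operatorname{dist}(Z_jv_j,V)\le3\sqrt\kappa\,\Big\|Z_iw-\sum_jZ_jv_j\Big\|\tag{3}$$
for all vectors $v_j\in\mathbb R^{n_j}$ with $\sum_j\|v_j\|\le1-\theta$.

*Proof.* Let $\gamma$ be a standard Gaussian vector in $\mathbb R^n$, and let $\Pi_j$ project orthogonally onto $\operatorname{range}Z_j$. A standard normal variable exceeds $1/2$ in absolute value with probability above $0.6$. Hence $\max_j\|Z_j^\top\gamma\|\ge z/2$ with probability above $0.6$.

By Gaussian concentration, with probability at least $0.9$, every $j$ satisfies $\|\Pi_j\gamma\|\le\sqrt d+\sqrt{2\ln(10N)}$. So there is an index $i$ such that, with probability at least $1/(2N)$, both events hold and $i$ attains the maximum.

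Condition on $\Pi_i\gamma$, which is independent of $(I-\Pi_i)\gamma$. We obtain a point $\gamma_0\in\operatorname{range}Z_i$ with
$$m:=\|Z_i^\top\gamma_0\|\ge z/2,\qquad\|\gamma_0\|^2\le2d+4\ln(10N),$$
such that the convex set
$$C=\{\xi\perp\operatorname{range}Z_i:\ \|Z_j^\top(\gamma_0+\xi)\|\le m\ \text{ for all }j\}$$
has Gaussian measure at least $1/(2N)$ in $(\operatorname{range}Z_i)^\perp$.

Let $\xi$ be the standard Gaussian of this subspace conditioned on $C$. Let $\bar\xi$ be its mean and $s_1,s_2,\dots$ the eigenvalues of its covariance. Its relative entropy with respect to the unconditioned Gaussian is at most $\ln(2N)$. Gaussians maximize entropy for a given covariance, so
$$\|\bar\xi\|^2+\sum_l(s_l-1-\ln s_l)\le2\ln(2N).$$
All summands are nonnegative, and those with $s_l\le1/4$ exceed $1/2$. Thus at most $4\ln(2N)$ eigenvalues are at most $1/4$. Let $V$ be spanned by their eigenvectors and $\operatorname{range}Z_i$, so that $\dim V\le\kappa$.

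Put $w=Z_i^\top\gamma_0/m$ and $\bar\gamma=\gamma_0+\bar\xi$. Then $\langle\bar\gamma,Z_iw\rangle=m$ and $\|\bar\gamma\|^2\le2\kappa$.

The variable $Y_j=m\|v_j\|-\langle\gamma_0+\xi,Z_jv_j\rangle$ is nonnegative by the definition of $C$. As an affine function of a log-concave vector, it is constant or has a log-concave density. By the choice of $V$, its standard deviation is at least $\frac12\operatorname{dist}(Z_jv_j,V)$. Lemma 1(i) gives
$$\Big\langle\bar\gamma,\,Z_iw-\sum_jZ_jv_j\Big\rangle=m\Big(1-\sum_j\|v_j\|\Big)+\sum_j\mathbb EY_j\ge\frac{\theta z}2+\frac12\sum_j\operatorname{dist}(Z_jv_j,V).$$
The Cauchy–Schwarz inequality now yields (3). ∎

The triple $(i,w,V)$ depends only on the public matrices $Z_j$. Applying (3) to the private vectors $v_j=B_{ij}^\top w$, we get
$$\|g\|\ge g_0,\qquad\sum_j\operatorname{dist}(Z_jv_j,V)\le3\sqrt\kappa\,\|g\|.\tag{4}$$

**Lemma 4.** Using $O(d^2\Lambda^3)$ bits, agent $i$ can broadcast a random vector $\hat u$ such that $\|\hat u-u\|\le1/2$ always, and $\|\mathbb E\hat u-u\|\le1/\bar k$.

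*Proof.* Let $\Pi$ project orthogonally onto $V$. Then
$$u=\Pi u+\sum_jh_j,\qquad h_j=-\frac2{\|g\|}(I-\Pi)Z_jv_j,$$
and $\rho:=\sum_j\|h_j\|\le6\sqrt\kappa$ by (4).

Draw $K=\lceil4608\,\kappa\ln(96\bar k\sqrt\kappa)\rceil$ independent indices $j_1,\dots,j_K$ with probabilities $\|h_j\|/\rho$, and set
$$\tilde u=\Pi u+\frac1K\sum_{k=1}^K\rho\,\frac{h_{j_k}}{\|h_{j_k}\|}.$$
If $\rho=0$, take $\tilde u=u$. We have $\mathbb E\tilde u=u$ and $\|\tilde u-u\|\le2\rho$. By Lemma 1(ii), the event $\|\tilde u-u\|>1/4$ has probability
$$\pi\le2e^{-K/(4608\kappa)}\le1/(48\bar k\sqrt\kappa).$$
The agent resamples privately until this event does not occur. This shifts the mean by at most $2\rho\pi/(1-\pi)\le1/(2\bar k)$.

The agent sends $\Pi u$ in a public orthonormal basis of $V$. For each sample, it sends the index $j$ and the vector $\rho h_j/\|h_j\|$ in a public orthonormal basis of $(I-\Pi)\operatorname{range}Z_j$. With $O(\log(\kappa\bar k))$ bits per coordinate, the total rounding error is at most $1/(2\bar k)\le1/4$.

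The message contains $K$ indices and at most $\kappa+Kd$ coordinates, each of $O(\Lambda)$ bits. Since $K=O(d\Lambda^2)$, the claim follows. ∎

We return to the theorem. Because $a^\top y^*=w^\top b_i$, we have $r=u^\top f(y^*)$. Since $c,y^*\in\mathbb B$, we also have $|r|\le8/g_0$. So $\hat r$ takes $O(\Lambda)$ bits, and the cost bound follows from $\bar k=O(n\Lambda)$. Three estimates establish correctness.

*The determinant doubles.* Let $s=(\hat u+\hat u')/2$ and $t=(\hat u-\hat u')/2$. Then $\|s\|\ge3/2$, $\|t\|\le1/2$, and
$$q=\|f\|^2+(s^\top f-\hat r)^2-(t^\top f)^2\ge0.$$
Hence $A'=A^{1/2}(I+ss^\top-tt^\top)A^{1/2}\succ0$, and
$$\frac{\det A'}{\det A}=(1-\|t\|^2)\big(1+s^\top(I-tt^\top)^{-1}s\big)\ge\frac34\cdot\frac{13}4>2.\tag{5}$$

*The weighted error stays bounded.* Let $E=(y^*-c)^\top A(y^*-c)$, and let $E'$ be its next value. Since $c'$ minimizes $q$ over a convex set containing $y^*$,
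$$E'\le q(y^*)-q(c')\le q(y^*).$$
Condition on the past, and write $\bar u=\mathbb E\hat u$. Independence of the two encodings gives
$$\mathbb EE'\le E+\big(\bar u^\top f(y^*)-\hat r\big)^2\le E+\frac{(\sqrt E+1)^2}{\bar k^2}\le E+\frac{2(E+1)}{\bar k^2}.$$
Freeze the state once the algorithm stops. Initially $E\le N$, and $(1+2/\bar k^2)^{\bar k}\le3$. The final value therefore satisfies
$$\mathbb EE\le3(N+1)\le6N.\tag{6}$$

*The trace grows slowly.* Since $\|a\|\le2$, we have $\|A^{1/2}u\|\le4/g_0$. Conditionally on the past,
$$\mathbb E\operatorname{tr}A'=\operatorname{tr}A+\|A^{1/2}\bar u\|^2\le(1+2/\bar k^2)\operatorname{tr}A+32/g_0^2.$$
The final matrix thus satisfies $\mathbb E\operatorname{tr}A\le3(n+32\bar k/g_0^2)$.

Put $l=\bar k/n$. If all $\bar k$ turns are executed, then $\operatorname{tr}A\ge n(\det A)^{1/n}\ge n2^l$ by (5). By Markov's inequality, this happens with probability at most
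$$99\,l\,2^{-l}/g_0^2\le200\cdot2^{-l/2}/g_0^2\le\delta/2.$$
Otherwise the algorithm stops with $z\le z_0$, and then
$$\|y_j^*-c_j\|=\|Z_j^\top A^{1/2}(y^*-c)\|\le z_0\sqrt E\quad\text{for all }j.$$
By (6), $z_0\sqrt E>\tau$ with probability at most $\delta/2$. This proves the theorem. ∎

**Corollary 1.** Let Assumptions 1 and 2 hold, and let all best responses be affine, as in unconstrained quadratic games. Then an $\varepsilon$-solution can be found with probability at least $1-\delta$ using $O(nd^2\log^4\frac{nR}{\varepsilon\delta})$ bits.

*Proof.* By Lemma 2, $x^\theta/2\in\mathbb B$ solves a system of the form (2). Apply Theorem 1 with $\tau=\theta/2$. ∎

## IV. Distributed Nash Equilibrium Seeking: Nonlinear Best Responses

Now let $n_i=1$ for all $i$, with arbitrary costs and constraints satisfying Assumptions 1 and 2. The agents maintain a public box with center $m$ and radius $\varrho$ that contains $x^\theta$. In the coordinates of this box, define
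$$f_i(u)=\frac{S_i(m+\varrho u)-m_i}{\varrho},\qquad u\in[-1,1]^N.$$
The map $f$ satisfies (1) and fixes $u^*=(x^\theta-m)/\varrho$.

> **Algorithm 2: NE seeking with scalar actions**
>
> Start from $m=0$ and $\varrho=2$. While $\varrho>\theta$:
>
> 1. Each agent $i$ privately computes envelopes of $f_i$ as in Lemma 5. These define two rows of the system (9).
> 2. Using Lemma 7, the agents compute $\hat a$ within $1/8$ of the solution of (9).
> 3. They set $m_i\leftarrow m_i+\varrho(\hat a_i^+-\hat a_i^-)/2$ for all $i$, and then $\varrho\leftarrow7\varrho/8$.
>
> Output $m$.

**Remark 3.** The system (9) is a form of interval Gauss–Seidel propagation [17]. We solve it by Newton's method with an exponential penalty, whose derivative is stable under small changes in the maximum norm, as in matrix scaling [18]. Lemma 5 is what makes these techniques work for best responses that need not be monotone in any variable.

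**Theorem 2.** Let Assumptions 1 and 2 hold, with $n_i=1$ for all $i$. With probability at least $1-\delta$, Algorithm 2 outputs an $\varepsilon$-solution. Its cost is
$$O\Big(N\log^3\frac{2R}{\varepsilon}\,\log^4\frac{NR}{\varepsilon\delta}\Big)\ \text{bits}.$$

*Proof.* We treat the three steps in order. Superscripts $\pm$ stand for $\pm1$.

**Lemma 5.** Let $\phi:[-1,1]^N\to\mathbb R$ satisfy $|\phi(x)-\phi(y)|\le\sum_jp_j|x_j-y_j|$, with $p_j\ge0$. There exist $q_j^\pm\ge0$ with $q_j^++q_j^-\le p_j$, and $\beta^\pm\in\mathbb R$, such that for all $x$ and both signs $\sigma$,
$$\sigma\phi(x)\le\beta^\sigma+\sum_j\sum_{s=\pm}q_j^s(\sigma sx_j)_+,\qquad\beta^++\beta^-\le\frac32\sum_j(p_j-q_j^+-q_j^-).\tag{7}$$

*Proof.* We first show that independent random variables $X,Y\in[-1,1]$ satisfy
$$\mathbb E|X-Y|\le\max\big\{\tfrac32,\ \mathbb EX_++\mathbb EY_-,\ \mathbb EX_-+\mathbb EY_+\big\}.\tag{8}$$

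Suppose $\mathbb E|X-Y|>3/2$. Since $|x-y|\le1-xy$ on $[-1,1]^2$, we have $\mathbb EX\,\mathbb EY<-1/2$. By symmetry, assume $\mathbb EX>1/2$ and $\mathbb EY<-1/2$. Independence gives
$$\mathbb E(Y-X)_+=\int_{-1}^1\Pr(X<t)\Pr(Y>t)\,dt.$$
The first factor is nondecreasing and the second is nonincreasing. Chebyshev's integral inequality, applied on $[-1,0]$ and on $[0,1]$, yields
$$\mathbb E(Y-X)_+\le\mathbb EX_-\,\mathbb E(1+Y)+\mathbb E(1-X)\,\mathbb EY_+\le\tfrac12(\mathbb EX_-+\mathbb EY_+).$$
Hence $\mathbb E|X-Y|=\mathbb E(X-Y)+2\mathbb E(Y-X)_+\le\mathbb EX_++\mathbb EY_-$, which proves (8).

For admissible weights $q$, define
$$H(q;x,y)=\phi(x)-\phi(y)-\sum_{j,s}q_j^s\big[(sx_j)_++(sy_j)_-\big]-\frac32\sum_j(p_j-q_j^+-q_j^-).$$
Fix any probability law of $(x,y)$. The expectation of $H$ depends only on the law of $x$ and the law of $y$, so we may take these two vectors independent. We have $\mathbb E[\phi(x)-\phi(y)]\le\sum_jp_j\mathbb E|x_j-y_j|$.

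For each $j$, choose $(q_j^+,q_j^-)$ to be $(0,0)$, $(p_j,0)$ or $(0,p_j)$, according to whether the first, second or third term attains the maximum in (8) for $(x_j,y_j)$. This gives $\mathbb EH\le0$.

The admissible weights form a compact convex set, and $H$ is continuous and affine in $q$. By the minimax theorem, a single $q$ satisfies $H(q;x,y)\le0$ for all $x,y$. Taking
$$\beta^\sigma=\max_x\Big[\sigma\phi(x)-\sum_{j,s}q_j^s(\sigma sx_j)_+\Big]$$
gives (7). ∎

Agent $i$ applies Lemma 5 to $f_i$ and obtains $q_{ij}^\pm$ and $\beta_i^\pm$. Consider the system in $2N$ unknowns
$$a_i^\sigma=\operatorname{clip}\Big(\beta_i^\sigma+\sum_{j,s}q_{ij}^s\,a_j^{\sigma s}\Big).\tag{9}$$
We write it as $a=\Psi(a):=\operatorname{clip}(\beta+Qa)$. The matrix $Q$ is nonnegative with row sums at most $1-\theta$. Hence $\Psi$ is an order-preserving contraction, and (9) has a unique solution.

**Lemma 6.** The solution of (9) satisfies $-a_i^-\le u_i^*\le a_i^+$ and $a_i^++a_i^-\le3/2$ for all $i$.

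*Proof.* Let $e_i^\sigma=(\sigma u_i^*)_+=\operatorname{clip}(\sigma f_i(u^*))$. By (7), $e\le\Psi(e)$. Iterating $\Psi$ gives $e\le a$, which is the first claim.

Let $i$ maximize $w_i=a_i^++a_i^-$, and suppose that $w_i>3/2$. Both $a_i^\pm$ are then positive, so each is at most the argument of its clip. With $\bar q=\sum_{j,s}q_{ij}^s<1$, adding the two inequalities and using (7) gives
$$w_i\le\tfrac32(1-\bar q)+\bar q\,w_i.$$
This implies $w_i\le3/2$, a contradiction. ∎

**Lemma 7.** A vector $\hat a$ with $\|\hat a-a\|_\infty\le1/8$ can be computed by $O(\log^2(1/\theta))$ successful calls to Algorithm 1, with no other communication. Each call has $2N$ scalar unknowns and $1/\tau=O(\log(1/\theta))$.

*Proof.* Truncating the entries of $\beta$ to $[-1,1]$ does not change $a$, so assume $\|\beta\|_\infty\le1$. Set
$$M=I-Q,\qquad b=\beta-\tfrac12M\mathbf 1,\qquad\lambda=100+16\ln(1/\theta),\qquad\nu=e^{-\lambda/2}.$$
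For $0<t\le\lambda$, let $y(t)$ solve
$$My+\nu\sinh y=tb.\tag{10}$$
The solution exists and is unique because $y\mapsto(\mathrm{id}+\nu\sinh)^{-1}(Qy+tb)$ is a contraction.

For every diagonal $D\ge0$, the matrix $M+D$ has a nonnegative inverse and $(M+D)\mathbf 1\ge D\mathbf 1$. Therefore
$$\|(M+D)^{-1}D\|_\infty\le1.\tag{11}$$
Invertibility also shows that $y(t)$ is differentiable.

*The path ends near $a$.* Let $y=y(\lambda)$, $\tilde a=\frac12\mathbf 1+y/\lambda$ and $\omega=\beta-Ma$. By (9), we have $|\omega_l|\le1$, with $\omega_l\le0$ if $a_l<1$ and $\omega_l\ge0$ if $a_l>0$. By (10),
$$M(\tilde a-a)=\omega-\frac\nu\lambda\sinh y.$$
Suppose that the largest entry of $\tilde a-a$, with index $l$, exceeds $1/16$. Entry $l$ of the left side then exceeds $\theta/16$. There are two cases.

- If $a_l<1$, then $y_l>-7\lambda/16$, so entry $l$ of the right side is at most $e^{-\lambda/16}/(2\lambda)<\theta/16$.
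- If $a_l=1$, then $y_l>9\lambda/16$, so that entry is at most $1-e^{\lambda/16}/(4\lambda)<0$.

Both are contradictions. The smallest entry is treated symmetrically, so $\|\tilde a-a\|_\infty\le1/16$.

*The path moves slowly.* Evaluating (10) at an entry of largest modulus gives
$$\theta\|y(t)\|_\infty+\nu\sinh\|y(t)\|_\infty\le2t.$$
Thus $\|y(t)\|_\infty\le\min\{2t/\theta,\lambda\}$. Differentiating (10), with $D=\nu\operatorname{diag}(\cosh y)$, we obtain
$$t\dot y=(M+D)^{-1}(My+\nu\sinh y)=y+(M+D)^{-1}D(\tanh y-y).$$
By (11), $\|t\dot y\|_\infty\le2\lambda$.

*Newton's method follows the path.* Suppose that a public vector $y$ satisfies $\|y-y(t)\|_\infty\le1/2$. This holds for $y=0$ and $t=\theta/4$. With $D=\nu\operatorname{diag}(\cosh y)$, define $y^{\mathrm{new}}$ by
$$(M+D)y^{\mathrm{new}}=tb+Dy-\nu\sinh y.\tag{12}$$
Subtracting (10) gives
$$(M+D)\big(y^{\mathrm{new}}-y(t)\big)=\nu\sinh y(t)-\nu\sinh y-D\big(y(t)-y\big).$$
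By Taylor's theorem, entry $l$ of the right side has modulus at most $D_{ll}e^{1/2}/8\le D_{ll}/4$. Hence (11) gives $\|y^{\mathrm{new}}-y(t)\|_\infty\le1/4$.

Dividing row $l$ of (12) by $1+D_{ll}$ puts it in the form (2), with $B=(I+D)^{-1}Q$. Each agent knows its two rows, and the solution has maximum norm at most $\lambda+1$. After rescaling, Algorithm 1 with $\tau=1/(8\lambda+8)$ finds $y^{\mathrm{new}}$ within $1/8$. The result is within $3/8$ of $y(t)$.

Replacing $t$ by $\min\{\lambda,te^{1/(16\lambda)}\}$ moves $y(t)$ by at most $1/8$, so the step can be repeated. After $O(\lambda\log(\lambda/\theta))$ calls, we have a public $y$ within $1/2$ of $y(\lambda)$. Then $\hat a=\frac12\mathbf 1+y/\lambda$ has error at most $\frac1{16}+\frac1{2\lambda}\le\frac18$. ∎

By Lemma 2, the initial box contains $x^\theta$. By Lemmas 6 and 7, each pass of Algorithm 2 gives
$$\Big|u_i^*-\frac{\hat a_i^+-\hat a_i^-}2\Big|\le\frac34+\frac18=\frac78.$$
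So the next box also contains $x^\theta$. After $O(\log(1/\theta))$ passes we have $\|m-x^\theta\|_\infty\le\theta$, and $m$ is an $\varepsilon$-solution.

The number of calls to Algorithm 1 is known in advance and is $O(\log^3(1/\theta))$. Divide the failure probability $\delta$ equally among them. Message lengths are also fixed in advance, and after a failed call any out-of-range number is truncated. The cost bound therefore holds on every execution, and Theorem 1 completes the proof. ∎

**Remark 4.** Suppose that each best response is monotone in each rival's action, with a direction $s_{ij}\in\{\pm\}$ known to agent $i$. Then (7) holds with $q_{ij}^{s_{ij}}=p_{ij}$, $q_{ij}^{-s_{ij}}=0$ and $\beta_i^\sigma=\sigma f_i(0)$. Step 1 then takes a single best-response evaluation. In general it may require global optimization over the box.

**Remark 5.** If $\chi=\max_i\sum_{j\ne i}\ell_{ij}/\mu_i<1$, every $\varepsilon$-solution is within $\varepsilon/(1-\chi)$ of the unique NE. Given a public lower bound on $1-\chi$, our results therefore also control the distance to the NE, at a cost polylogarithmic in the inverse of that bound.

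Finally, the nearly linear dependence on $n$ cannot be improved.

**Proposition 1.** Any protocol that finds an $\varepsilon$-solution with probability at least $1/2$ in every unconstrained quadratic game satisfying Assumptions 1 and 2 costs at least $n\log_2\frac R{3\varepsilon}-1$ bits.

*Proof.* Let $J_i=\frac12\|x_i-z_i\|^2$, where $z_i$ ranges over a maximal $3\varepsilon$-separated subset of the ball of radius $R$ in $\mathbb R^{n_i}$. By a volume comparison, there are at least $(R/3\varepsilon)^n$ such games. No point is an $\varepsilon$-solution of two of them.

A protocol of cost $k$ has at most $2^k$ outputs. On a uniformly chosen game from this family, it succeeds with probability at most $2^k(3\varepsilon/R)^n$. ∎

## V. Conclusions and Future Work

We have determined, up to logarithmic factors, the communication needed to solve diagonally dominant games with scalar actions, and those with affine best responses and bounded action dimension. On any strongly connected digraph, each link carries no more data than in polylogarithmically many iterations of consensus-based gradient play.

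Two questions remain open. The first is whether the same bound holds for nonlinear best responses with Euclidean action blocks, since Lemma 5 relies on the order of the real line. The second concerns latency: our protocols take $\tilde O(n)$ sequential turns, and we do not know whether polylogarithmically many parallel rounds can achieve the same total cost.

## References

[1] D. T. A. Nguyen, M. Bianchi, F. Dörfler, D. T. Nguyen and A. Nedić, "Nash equilibrium seeking over digraphs with row-stochastic matrices and network-independent step-sizes," arXiv:2309.07897, 2023.

[2] L. Pavel, "Distributed GNE seeking under partial-decision information over networks via a doubly-augmented operator splitting approach," *IEEE Trans. Autom. Control*, 2020.

[3] T. Tatarenko, W. Shi and A. Nedić, "Geometric convergence of gradient play algorithms for distributed Nash equilibrium seeking," *IEEE Trans. Autom. Control*, 2021.

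[4] X. Chen, W. Huo, K. Ding, S. Dey and L. Shi, "Communication-efficient and differentially-private distributed Nash equilibrium seeking with linear convergence," arXiv:2405.04757, 2024.

[5] Z. Ren, C. Jiang, L. Wang, Y. Liu and K. Ding, "Distributed Nash equilibrium seeking with logarithmic bit rates over digital channels," arXiv:2608.12022, 2026.

[6] S. Sabach and S. Shtern, "A first order method for solving convex bilevel optimization problems," *SIAM J. Optim.*, 2017.

[7] X. Chen, Y. Li and M. Yannakakis, "Computing a fixed point of contraction maps in polynomial queries," *STOC*, 2024; revised version, arXiv:2403.19911v2.

[8] S. Haslebacher, J. Lill, P. Schnider and S. Weber, "Query-efficient fixpoints of $\ell_p$-contractions," arXiv:2503.16089, 2025.

[9] S. Forster and T. de Vos, "The Laplacian paradigm in the broadcast congested clique," *PODC*, 2022.

[10] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. B. Rao, A. Sidford and A. Vladu, "Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs," *STOC*, 2017.

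[11] S. S. Vempala, R. Wang and D. P. Woodruff, "The communication complexity of optimization," *SODA*, 2020.

[12] S. Karlin, F. Proschan and R. E. Barlow, "Moment inequalities of Pólya frequency functions," *Pacific J. Math.*, 1961.

[13] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, 1994.

[14] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[15] L. Baird, "Residual algorithms: Reinforcement learning with function approximation," *ICML*, 1995.

[16] T. Rothvoss, "Constructive discrepancy minimization for convex sets," *SIAM J. Comput.*, 2017.

[17] A. Neumaier, *Interval Methods for Systems of Equations*, Cambridge University Press, 1990.

[18] M. B. Cohen, A. Mądry, D. Tsipras and A. Vladu, "Matrix scaling and balancing via box constrained Newton's method and interior point methods," *FOCS*, 2017.
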